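# Minimax signal conditions for group and within-group variable selection with clustered competing risks data

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing selection theory for the marginal Fine-Gray model counts each center as one observation. We determine how much a center contributes when the dependence among its patients is unknown. We assume bounded risk scores, censoring that is independent of the covariates, and covariates that vary within centers. The center sizes $n_i\ge2$ are arbitrary. Suppose that the number of non-zero coefficients is bounded and that the number of variables $d$ is at least a power of the total sample size $n$. Then coefficients of size $a\le1$ can be selected if and only if, up to constant factors,
$$\sum_i \min(n_ia^2,\;a^q)\gtrsim\log d .$$
The exponent is $q=0$ if the dependence is free of the covariates and the baseline hazard is bounded. It is $q=1$ if the dependence is free of the covariates but event times may be grouped, and $q=2$ if the dependence may vary with the covariates. We also treat a growing number $s$ of non-zero coefficients under covariate-free dependence. If no center has more than $\sqrt n/\{s\log(dn)\}$ patients, we attain the group and within-group thresholds of $n$ independent patients. The selectors allow $d>n$ and use exhaustive search over sparse models.

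**Keywords** Bi-level selection; clustered data; competing risks data; effective sample size; minimax lower bound

## 1 Introduction

Competing risks data often come from registries in which a moderate number of centers contribute many patients. The bone marrow transplant study analyzed by Ahn et al (2018), for example, has 1591 patients from 108 centers, with significant center effects in both the outcome and the censoring times. An investigator searching for risk factors needs to know which of these two numbers is the sample size.

Fine and Gray (1999) introduced the proportional subdistribution hazards model, and Zhou et al (2012) gave a marginal version that leaves within-center dependence unspecified. Fu et al (2016) proved oracle properties for its penalized estimators with a fixed number of variables. Ahn et al (2018) added adaptive weights to the group bridge of Huang et al (2009) and proved selection consistency at the group and within-group levels. With $m$ centers, their theorem requires $d^4/m\to0$ and non-zero coefficients bounded away from zero. They left the case $d>n$ open. These results are all scaled by $m$ and give no credit for additional patients in a center.

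Finer results are available in other settings. Hou et al (2019) studied the Fine-Gray model with $d>n$ for independent patients. Liu et al (2025) found necessary and sufficient signal conditions for bi-level selection in linear regression with independent errors. For clustered data one can specify how the center acts: through a center-specific baseline hazard (Fu et al, 2016), a parametric copula (Prenen et al, 2017), or a center-specific intercept (Ye et al, 2026). To our knowledge, the weakest selectable signal is not known for a marginal survival model with unspecified dependence.

We show that a center of size $n_i$ contributes $\min(n_ia^2,a^q)$ units of information about a coefficient of size $a$. It thus counts as $n_i$ independent patients up to a ceiling, and the ceiling is $a^{-2}$, $a^{-1}$ or $1$ in the three cases listed in the abstract. We assume bounded risk scores, covariate-independent censoring and within-center variation of the covariates, which may be categorical. The upper and lower bounds match when sparsity is bounded and $d$ is at least a power of $n$. For covariate-free dependence and centers of moderate size, we also obtain matching bounds at both selection levels with growing sparsity.

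Our selectors compare patients of the same center who are adjacent in a candidate risk score. Several ingredients are borrowed. Differencing matched observations is due to Ahn and Powell (1993) and Yatchew (1997), among others. Manski (1987) and Abrevaya (2000) used monotone within-cluster comparisons, and sign-weighted minimum distance tests go back to Yatracos (1985). Barrios et al (2012) showed that clustering can be ignored for an individually randomized regressor. The main new step is Lemma 1, which bounds the variance inflation under every covariate-free dependence by the total mismatch of the pairs.

Section 2 describes the selectors and states the results. Section 3 discusses centers of equal size, and Section 4 concludes. Conditions and proofs are in the Appendix.

## 2 Methods

### 2.1 Notations

There are $m$ centers with fixed sizes $n_i\ge2$, and $n=\sum_in_i$. Patient $j$ of center $i$ has event time $T_{ij}$, cause $\epsilon_{ij}\in\{1,2\}$, censoring time $C_{ij}$ and covariates $Z_{ij}\in[-1,1]^d$. We observe $T_{ij}\wedge C_{ij}$, $\epsilon_{ij}1(T_{ij}\le C_{ij})$ and $Z_{ij}$. The study period is $[0,1]$, and $G(t)=P(C_{ij}\ge t)$. The marginal model is
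$$P(T_{ij}\le t,\ \epsilon_{ij}=1\mid Z_{ij})=1-\exp\{-\Lambda(t)e^{\eta_{ij}}\},\qquad \eta_{ij}=\beta_0^TZ_{ij},$$
where $\Lambda$ is unknown, nondecreasing and right-continuous, with $\Lambda(0)=0$. A step function $\Lambda$ describes events recorded at scheduled visits. Cause 2 is not modeled, so the marginal Cox model is included.

Let $T^*_{ij}=T_{ij}$ if $\epsilon_{ij}=1$ and $T_{ij}\le1$, and let $T^*_{ij}=\infty$ otherwise. The model can be written as
$$T^*_{ij}=\inf\{t\in[0,1]:\Lambda(t)e^{\eta_{ij}}\ge\xi_{ij}\},\tag{1}$$
where each $\xi_{ij}$ is standard exponential. The joint law of $\xi_i=(\xi_{ij})_j$ is the within-center dependence.

Conditions (C1)–(C4) in the Appendix are assumed throughout. They involve constants $L\ge2$ and $0<\kappa\le1/200$. They allow each center to have its own random covariate distribution $P_i$ and arbitrarily dependent censoring times. They require $\|\beta_0\|_1\le L$ and at most $s$ non-zero coefficients, where $s\le d$. We consider three nested classes.

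- $\mathcal M_2$ contains all distributions satisfying (C1)–(C4). The joint law of $\xi_i$ may vary with the covariates.
- $\mathcal M_1\subset\mathcal M_2$ requires $\xi_i$ to be independent of $P_i$ and the covariates. Its joint law is otherwise arbitrary and may differ between centers.
- $\mathcal M_0\subset\mathcal M_1$ also requires $\Lambda$ to be absolutely continuous, with $\Lambda'\le1/\kappa$ wherever $\Lambda\ge e^{-4L}$.

The dependence in any copula model with a covariate-free copula is allowed in $\mathcal M_1$. This includes the positive stable frailty used in the simulations of Ahn et al (2018).

The variables are partitioned into groups $A_1,\dots,A_K$ of size at most $b$. Let $S$ be the support of $\beta_0$. For $0<a_W\le a_G\le1$, the signal conditions are
$$|\beta_{0l}|\ge a_W\ \text{ for } l\in S,\qquad \|\beta_{0,A_g}\|_2\ge a_G\ \text{ whenever } A_g\cap S\neq\emptyset .\tag{2}$$
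Let $\mathcal R_q(a_W,a_G)$ be the infimum over selectors $\hat S$ of the supremum of $P(\hat S\ne S)$ over the members of $\mathcal M_q$ satisfying (2). Recovering $S$ means selecting correctly at both levels. Define
$$I_q(a)=\sum_{i=1}^m\min(n_ia^2,a^q),\qquad D=s\log(dn).$$
The letters $c,C,C_0,C_1,\dots$ denote positive constants that depend only on $L$ and $\kappa$.

### 2.2 Matched contrasts

Let $H(z)=1-\exp(-e^z)$, $\alpha_0=\log\Lambda(1)$ and $\theta_0=(\alpha_0,\beta_0)$. For $\theta=(\alpha,\beta)$ put $\mu_{\theta,ij}=H(\alpha+\beta^TZ_{ij})$, and write $\mu_0=\mu_{\theta_0}$.

The candidates form a grid $\Theta$. It consists of all $\theta$ with $|\alpha|\le L$, $\|\beta\|_1\le L$ and at most $s$ non-zero entries in $\beta$, whose entries are multiples of $1/\{(s+1)n^2\}$. Thus $\log|\Theta|\le CD$. Rounding $\theta_0$ toward zero gives $\theta^*=(\alpha^*,\beta^*)\in\Theta$ with $\|\theta^*-\theta_0\|_1\le n^{-2}$ and $\operatorname{supp}\beta^*\subset S$.

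Choose a cap $k\ge2$ and put
$$N=\sum_i\min(n_i,k),\qquad \rho=\sqrt{D/N}+kD/N .$$
Prepare the data as follows.

1. Relabel the patients of each center in uniformly random order.
2. Sort the centers by decreasing size and form consecutive triples, discarding any remainder. Send one center of each triple to each of folds 0, 1 and 2.
3. Keep the first $k_i=2\lfloor\min(\tilde n_i,k)/2\rfloor$ patients of center $i$, where $\tilde n_i$ is the smallest size in its triple.
4. Compute the Kaplan-Meier estimate $\hat G$ of $G$ from the first patient of each center in fold 0. On the other folds set
$$Y_{ij}=\frac{1(T^*_{ij}\le C_{ij}\wedge1)}{\max\{\hat G(T^*_{ij}),\kappa\}},$$
with $Y_{ij}=0$ when the indicator vanishes.

If $N\ge4k$, each fold has at least $(N-2k)/6\ge N/12$ patients.

Given $\theta$, sort the retained patients of each center by $\beta^TZ_{ij}$, breaking ties by label. Pair the first with the second, the third with the fourth, and so on. For a vector $v$ indexed by the patients of a fold, $\Delta_\theta v$ is the vector of within-pair differences. The mismatch of $\theta$ is
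$$w_\theta=\Delta_\theta(\mu_0-\mu_\theta).$$

**Lemma 1.** *Assume $\mathcal M_1$, and let $\delta=\sup_{t\le1}|\hat G(t)-G(t)|$. Consider fold 1 or fold 2, and condition on its covariates and on the other folds. For fixed $\theta\in\Theta$, $\|u\|_\infty\le1$ and $y>0$, with probability at least $1-2e^{-y}$,*
$$|u^T\Delta_\theta(Y-\mu_\theta)-u^Tw_\theta|\le C\Big[\sqrt{y(N+k\|w_\theta\|_1)}+ky+\delta(m+\|w_\theta\|_1)\Big].$$

A general weighted sum over these patients can have variance of order $kN$. For well-matched pairs the variance is of order $N$, as under independence.

We use three tests of a candidate $\theta$, numbered by the class for which they are designed.

*Test 2* uses one patient per center in fold 1. It accepts $\theta$ if
$$\sum_i(Y_{i1}-\mu_{\theta,i1})^2\le\min_{\theta'\in\Theta}\sum_i(Y_{i1}-\mu_{\theta',i1})^2+C_2D .$$

*Test 1* uses the pairs in fold 1. It accepts $\theta$ if
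$$Q(\theta)=\max_{\theta'\in\Theta}\ \operatorname{sign}\{\Delta_\theta(\mu_{\theta'}-\mu_\theta)\}^T\Delta_\theta(Y-\mu_\theta)\le C_1N\rho .$$

*Test 0* is meant for large centers and uses neither folds nor censoring weights. Take a set of $m'$ centers, keep $k_i=2\lfloor\min(n_i,k)/2\rfloor$ randomly ordered patients from each, and let $N'=\sum k_i$. Put $Y^\circ_{ij}=(1-T^*_{ij})_+1(T^*_{ij}\le C_{ij})$, and let $Z\beta'$ be the vector of risk scores under $\beta'$. The test accepts $\theta$ if
$$Q^\circ(\theta)=\max_{\theta'\in\Theta}\ \operatorname{sign}(\Delta_\theta Z\beta')^T\Delta_\theta Y^\circ\le m'+C_0\sqrt{N'D}.$$

Write $\operatorname{miss}(\theta)=\|\beta_{0,J^c}\|_2$, where $J=\operatorname{supp}\beta$. This is the signal that the candidate omits.

**Lemma 2.** *Let $1\le x\le\log n$. For suitable $C_0,C_1,C_2$, each of the following holds with probability at least $1-Ce^{-x}$.*

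1. *In $\mathcal M_2$, if $m\ge CD$, Test 2 accepts $\theta^*$. Every accepted $\theta$ satisfies $e_\theta^2:=E(\mu_{\theta,i1}-\mu_{0,i1})^2\le CD/m$ and $\operatorname{miss}(\theta)\le C\sqrt{D/m}$.*
2. *In $\mathcal M_1$, if $N\ge CkD$, Test 1 accepts $\theta^*$. Every accepted $\theta$ satisfies $\|w_\theta\|_1\le CN\rho$ and $\operatorname{miss}(\theta)\le C\rho$.*
3. *In $\mathcal M_0$, if $N'\ge CkD$, Test 0 accepts $\theta^*$. Every accepted $\theta$ satisfies $\operatorname{miss}(\theta)\le C(m'/N'+\sqrt{D/N'})$.*

### 2.3 The selection boundary

For a class $\mathcal M_q$ and a resolution $a\le1$, choose the test as follows.

- If $q=2$, use Test 2.
- If $q=1$, use Test 1 with $k=2/a$.
- If $q=0$, call center $i$ large when $n_i\ge M/a$, where $M\ge2$ is a sufficiently large constant. If the large centers contribute at least half of $I_0(a)$, apply Test 0 to them with $k=M/a^2$. Otherwise proceed as for $q=1$.

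The selector has two steps.

1. Run the test at resolution $a_G$. Choose an accepted candidate whose support meets the fewest groups, and keep those groups.
2. Run the test at resolution $a_W$ on the variables of those groups, with $D$ replaced by $s\log(sbn)$. Let $\hat S$ be a smallest support among the accepted candidates.

Here and below, a selector returns the empty set if no candidate is available.

**Theorem 1.** *Assume (C1)–(C4), and let $q\in\{0,1,2\}$. If*
$$I_q(a_G)\ge Cs\log(dn)\quad\text{and}\quad I_q(a_W)\ge Cs\log(sbn),$$
*then $P(\hat S\ne S)\le C/n$ for every member of $\mathcal M_q$ satisfying (2).*

The next theorem shows that no method can improve the function $I_q$.

**Theorem 2.** *Let $s\ge2$, $d=Kb\ge4$ and $q\in\{0,1,2\}$. There are a constant $c_s>0$ depending only on $s$ and an absolute constant $c_*>0$ such that $\mathcal R_q(a_W,a_G)\ge1/4$ in each of the following cases:*

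1. *$I_q(a_G)\le c_s\log d$;*
2. *$b\ge5$ and $I_q(a_W)\le c_s\log b$;*
3. *$na_G^2\le c_*\log d$;*
4. *$b\ge5$, $K\ge s$, $sa_G\le L$ and $na_W^2\le c_*\log(sb)$.*

*Cases 3 and 4 hold even if the outcomes are known to be independent given the covariates.*

**Corollary 1.** *Assume (C1)–(C4). Fix $s\ge2$ and $\gamma>0$, and let $d=Kb\ge\max(4,n^\gamma)$. There are constants $c',C'>0$, depending only on $s,\gamma,L,\kappa$, such that for all center sizes $n_i\ge2$, all $a\le1$ and each $q$,*
$$I_q(a)\ge C'\log d\ \Rightarrow\ \mathcal R_q(a,a)\le C'/n,\qquad I_q(a)\le c'\log d\ \Rightarrow\ \mathcal R_q(a,a)\ge1/4 .$$
*If also $b\ge\max(5,n^\gamma)$, the two conditions $I_q(a_G)\gtrsim\log d$ and $I_q(a_W)\gtrsim\log b$ are jointly necessary and sufficient in the same sense.*

The corollary follows from the two theorems because $\log n\le\gamma^{-1}\log d$, and likewise for $b$.

**Remark 1.** The signal sizes need not be known. The selector can be run at the smallest resolutions that satisfy Theorem 1, and these do not depend on the outcomes. It does require $q$, $s$, $L$ and $\kappa$. Its running time is $(dn)^{O(s)}$.

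### 2.4 Growing sparsity

The conditions of Theorem 1 contain the factor $s$ and a term $\log n$. A second round of tests on fold 2 removes both from the leading terms.

Fix $k\ge2$ and $1\le x\le\log n$, and put $t_W=\log(2sb)+x$. For sets of variables $B$ and $J$, define
$$\pi(B\mid J)=t_W|B\setminus J|+(\log K)\,\#\{\text{groups that meet }B\text{ but not }J\}.$$

Call $J$ with $|J|\le s$ *eligible* if some $\theta$ with $\operatorname{supp}\beta\subset J$ passes Tests 1 and 2. Fix one such $\theta=\theta_J$, using folds 0 and 1 only. On fold 2, let $X_B$ have the columns $\Delta_\theta\{H'(\alpha+\beta^TZ)Z_l\}$ for $l\in B$. Let $X_J^+$ be $X_J$ with the extra column $\Delta_\theta H'(\alpha+\beta^TZ)$. We use weights in
$$\mathcal U_J=\{u:\|u\|_\infty\le1,\ u^TX_J^+=0\}.$$

Let $B\subset J^c$ with $1\le|B|\le s$. The set $\mathcal K=\{X_B^Tu:u\in\mathcal U_J\}$ is compact, convex and symmetric. By the usual volume argument, it is covered by at most $5^{|B|}$ translates of $\mathcal K/2$ with centers in $\mathcal K$. Let $U(J,B)\subset\mathcal U_J$ contain one preimage of each center. By linear programming duality, for every $v$,
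$$\max_{u\in U(J,B)}u^TX_Bv\ \ge\ \tfrac12\max_{u\in\mathcal U_J}u^TX_Bv\ =\ \tfrac12\min_h\|X_Bv-X_J^+h\|_1 .\tag{3}$$

Reject $J$ if, for some such $B$ and some $u\in U(J,B)$,
$$u^T\Delta_{\theta_J}(Y-\mu_{\theta_J})>C_3\big\{\sqrt{N\pi(B\mid J)}+kD\big\}.\tag{4}$$
Let $\tilde S$ minimize $\pi(J\mid\emptyset)$ among the eligible sets that are not rejected.

**Theorem 3.** *Assume (C1)–(C4). For a suitable $C_3$, if*
$$a_W\ge C\left\{\sqrt{\frac{\log(2sb)+x}{N}}+\frac{kD}{N}\right\}\quad\text{and}\quad a_G\ge C\sqrt{\frac{\log K}{N}},$$
*then $P(\tilde S\ne S)\le Ce^{-x}$ for every member of $\mathcal M_1$ satisfying (2).*

Suppose that $\max_in_i\le\sqrt n/D$, and take $k=\max_in_i$. For a fixed error probability the conditions become
$$a_W\gtrsim\sqrt{\log(2sb)/n},\qquad a_G\gtrsim\sqrt{(\log K)/n}.$$
Under the side conditions of cases 3 and 4 of Theorem 2, both are necessary even for independent outcomes. In this range, unknown covariate-free dependence of any strength costs only a constant factor at either level.

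## 3 Centers of equal size

Let every center have $n/m$ patients, and let $m\ge C'\log d$. In the setting of Corollary 1, the weakest selectable signal has the following order.

| Class | Dependence | Event times | Weakest selectable signal |
|---|---|---|---|
| $\mathcal M_0$ | free of covariates | continuous, hazard bounded as in Section 2.1 | $\sqrt{(\log d)/n}$ |
| $\mathcal M_1$ | free of covariates | possibly grouped | $\sqrt{(\log d)/n}+(\log d)/m$ |
| $\mathcal M_2$ | may vary with covariates | either | $\sqrt{(\log d)/m}$ |

The effective sample sizes are therefore $n$, $\min(n,m^2/\log d)$ and $m$. If $m\le c'\log d$, uniformly reliable selection is impossible in all three classes, however large the centers are.

**Remark 2.** The three ceilings have different causes. In $\mathcal M_0$, two variables can coincide within one center, so separating them requires further centers. In $\mathcal M_1$, the latent event times of a center can be so concentrated that an effect of size $a$ moves some patient across a visit only with probability of order $a$. In $\mathcal M_2$, patients with equal covariates can have identical outcomes.

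**Remark 3.** The gain in selection does not come from faster estimation of $\beta_0$. In $\mathcal M_1$, let $\Lambda$ have one jump and let $\xi_{ij}=\xi_{i1}$ for all $j$. Take two independent variables with values $\pm1$ and coefficients near $(1/4,1/2)$. The four possible values of $\alpha_0+\eta$ cut the line into five intervals. Given the covariates, the outcomes of center $i$ are determined by the interval that contains $\log\xi_{i1}$. The data are thus no more informative than $m$ draws from a regular multinomial model. Neither these coefficients nor their ratio can be estimated faster than $m^{-1/2}$, although much smaller coefficients can be selected.

**Remark 4.** The working-independence score does not have this precision in general. At $\beta_0=0$ without censoring, center $i$ contributes $\sum_j(Z_{ijl}-EZ_{ijl})M_{ij}$ to the linearization of its $l$th component, where $M_{ij}$ is the marginal martingale residual. Under exchangeable covariate-free dependence, the variance of this sum contains
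$$n_i(n_i-1)\operatorname{Cov}(Z_{i1l},Z_{i2l})\operatorname{Cov}(M_{i1},M_{i2}).$$
This is the design effect of Moulton (1990). When both covariances are positive, the normalized score has noise of order $m^{-1/2}$ for every center size.

## 4 Conclusion

Under (C1)–(C4), with bounded sparsity and $d$ at least a power of $n$, the quantity $\sum_i\min(n_ia^2,a^q)$ determines which effects can be selected in the marginal Fine-Gray model. It shows when enrolling more patients per center helps, when more centers are needed, and how much can be lost by recording events only at visits.

Several questions remain. For growing $s$ and very large centers, our bounds differ by factors that depend on $s$. The selectors establish what is attainable, but their constants are not calibrated for practice and their running time is polynomial only for bounded $s$. Center-level covariates and covariate-dependent censoring are not covered.

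## Appendix

### A.1 Conditions

**(C1)** The centers are independent. The random laws $P_i$ on $[-1,1]^d$ are identically distributed. Given $P_i$, the $Z_{ij}$ are independent with law $P_i$. Equation (1) holds, and each $\xi_{ij}$ is standard exponential given $P_i$ and all covariates of center $i$.

**(C2)** The vector $(C_{ij})_j$ is independent of all other variables of center $i$. The $T_{ij}$ have a common marginal law, and so do the $C_{ij}$. Moreover $P(T_{ij}\ge1)\ge\kappa$, $G(1)\ge\kappa$ and $P(T_{ij}=C_{ij}<1)=0$.

**(C3)** $|\log\Lambda(1)|\le L$, $\|\beta_0\|_1\le L$ and $|S|\le s$.

**(C4)** For every $J$ with $|J|\le s$, every $v$ with at most $s$ non-zero entries and every measurable $f$,
$$P\{|v^TZ_{ij}-f(P_i,Z_{ij,J})|\ge\kappa\|v_{J^c}\|_2\}\ge\kappa .$$

For grouped data, the no-ties requirement in (C2) is met by placing a censoring time just after the last attended visit.

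Condition (C4) is a within-center analogue of an eigenvalue condition. It excludes center-level variables and variables that are functions of a few others. To check it, let $\tilde Z$ be a conditionally independent copy of $Z$ given $(P_i,Z_J)$, and put $V=v^T(Z-\tilde Z)$. Then
$$P(|V|\ge2z)\le2P(|v^TZ-f|\ge z).$$
By the Paley-Zygmund inequality, (C4) holds for some $\kappa$ if $EV^2\gtrsim\|v_{J^c}\|_2^2$ and $EV^4\lesssim\|v_{J^c}\|_2^4$. The fourth-moment bound is automatic for bounded $s$. Both bounds hold, for example, for the indicator coding of factors that are independent given $P_i$ and have level probabilities bounded below.

### A.2 Preliminary facts

All arguments of $H$ lie in $[-2L,2L]$, where $c\le H'\le1$ and $|H''|\le C$. We use the following facts.

**(F1)** If $\Sigma$ is a sum of independent variables in $[0,k]$, Bernstein's inequality gives
$$\tfrac12E\Sigma-Cky\le\Sigma\le2E\Sigma+Cky$$
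with probability at least $1-2e^{-y}$.

**(F2)** Let $\hat F$ be the Kaplan-Meier estimator of a distribution function $F$ from $r$ independent observations, independently censored by a variable with distribution function $F_c$. Bitouzé et al (1999, Theorem 1) proved
$$P\{\sqrt r\,\|(1-F_c)(\hat F-F)\|_\infty>\lambda\}\le2.5e^{-2\lambda^2+C\lambda}$$
with an absolute constant $C$. Apply this to $C_{i1}$, censored by $T_{i1}$. By (C2), $\delta\le C\sqrt{x/m}$ with probability at least $1-Ce^{-x}$. We work on this event whenever $\hat G$ is used.

**(F3)** Let $\sigma$ be a uniform permutation of $r\ge2$ items, and let $\Gamma=\sum_ja_{j,\sigma(j)}$. Hoeffding's (1951) variance formula gives $\operatorname{Var}\Gamma\le(r-1)^{-1}\sum_{j,l}a_{jl}^2$. If $|a_{jl}|\le1$, the martingale argument of Maurey (1979) gives $Ee^{\lambda(\Gamma-E\Gamma)}\le e^{Cr\lambda^2}$.

**(F4)** Put $W_{ij}=(\xi_{ij},C_{ij})$. In $\mathcal M_1$, after random relabeling, $(W_{ij})_j$ is exchangeable and independent of the covariates. Indeed, the covariates are exchangeable and independent of both $(W_{ij})_j$ and the relabeling. Given the covariates and the unordered values of the retained $W_{ij}$, these values are therefore assigned to patients by a uniform permutation.

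**(F5)** Fix $J$ with $|J|\le s$. Let $f_{ij}$ be a function of $P_i$, $Z_{ij,J}$ and the covariates of the other patients of center $i$. Call the patient *separated* if $|\eta_{ij}-f_{ij}|\ge\kappa\|\beta_{0,J^c}\|_2$. This has probability at least $\kappa$. To see this, generate the other patients' covariates from $P_i$ and an independent uniform variable, fix that variable, and apply (C4).

There are at most $e^{CD}$ triples $(\theta,\theta',J)$. Taking $y$ to be a large multiple of $D$ makes any bound with failure probability $Ce^{-y}$ hold for all of them, outside an event of probability $C/n$. We then say that it holds *uniformly*. Finally, $\|\cdot\|_{(i)}$ denotes the $L_1$ norm over the pairs of center $i$.

### A.3 Proof of Lemma 1

By (1), $Y_{ij}=\psi(\log\xi_{ij}-\eta_{ij},C_{ij})$ for a function $\psi$ with values in $[0,1/\kappa]$. In its first argument, $\psi$ is nondecreasing up to some point and zero afterwards. Its total variation is therefore at most $2/\kappa$. The density $g$ of $\log\xi_{ij}$ satisfies $g\le1/e$ and $\int|g'|=2/e$.

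The $L_1$ distance between a function and its translate is at most the shift times the total variation. Since $\xi_{ij}$ and $C_{ij}$ are independent,
$$E|\psi(\log\xi_{ij}-z,C_{ij})-\psi(\log\xi_{ij}-z',C_{ij})|\le C|z-z'| .\tag{5}$$

Also $E\psi(z,C_{ij})=1(z\le\alpha_0)+\chi(z)$ with $|\chi|\le\delta/\kappa$. Hence
$$E(Y_{ij}\mid\text{covariates})=\mu_{0,ij}+r(\eta_{ij}),\qquad |r|\le\delta/\kappa,\quad |r'|\le\delta/\kappa,\tag{6}$$
where $r(\eta)=\int\chi(z)g(z+\eta)\,dz$. Equation (6) holds in $\mathcal M_2$ as well.

The values $\mu_{\theta,ij}$ are sorted before pairing, so $\|\Delta_\theta\mu_\theta\|_{(i)}\le1$. Therefore
$$\|\Delta_\theta\eta\|_{(i)}\le C\|\Delta_\theta\mu_0\|_{(i)}\le C(1+\|w_\theta\|_{(i)}).\tag{7}$$
By (6) and (7), the mean of $u^T\Delta_\theta(Y-\mu_\theta)$ differs from $u^Tw_\theta$ by at most $C\delta(m+\|w_\theta\|_1)$.

Let $\Gamma_i$ be the contribution of center $i$ to $u^T\Delta_\theta Y$. Condition on the unordered values of its $W_{ij}$. By (F3) and (F4), the conditional variance of $\Gamma_i$ is at most $2k_i/\kappa^2$. Its conditional mean is
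$$\frac1{k_i}\sum_l\sum_pu_p\,\psi_p(W_{il}),$$
where, for the pair $p=(j,j')$,
$$\psi_p(W_{il})=\psi(\log\xi_{il}-\eta_{ij},C_{il})-\psi(\log\xi_{il}-\eta_{ij'},C_{il}).$$
By Jensen's inequality and (5), the second moment of this conditional mean is at most
$$E\Big\{\sum_p|\psi_p(W_{i1})|\Big\}^2\le\frac{k_i}{\kappa}\sum_pE|\psi_p(W_{i1})|\le Ck_i\|\Delta_\theta\eta\|_{(i)} .$$

With (7), this gives $\sum_i\operatorname{Var}\Gamma_i\le C(N+k\|w_\theta\|_1)$. The $\Gamma_i$ are independent and bounded by $k/\kappa$. Bernstein's inequality completes the proof. ∎

### A.4 Proof of Lemma 2

*Part 1.* Let $m_1=\lfloor m/3\rfloor$ and $\ell_{\theta,i}=(Y_{i1}-\mu_{\theta,i1})^2-(Y_{i1}-\mu_{0,i1})^2$. These variables are bounded and satisfy $E\ell_{\theta,i}^2\le Ce_\theta^2$. By (6), $|E\ell_{\theta,i}-e_\theta^2|\le C\delta e_\theta$. Since $m\delta^2\le CD$, Bernstein's inequality gives, uniformly,
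$$\Big|\sum_i\ell_{\theta,i}-m_1e_\theta^2\Big|\le\tfrac12m_1e_\theta^2+CD .$$
As $e_{\theta^*}\le n^{-2}$, the candidate $\theta^*$ is accepted when $C_2$ is large, and every accepted $\theta$ has $e_\theta^2\le CD/m$. Condition (C4) with $f=\alpha-\alpha_0+\beta^TZ$ gives $e_\theta\ge c\operatorname{miss}(\theta)$.

*Part 2.* We have $m\ge N/k\ge CD$, so $\delta$ can be made smaller than any prescribed constant. Also $\delta m\le C\sqrt{DN}$. By Lemma 1 and the arithmetic-geometric mean inequality, uniformly over the sign vectors $u$ in Test 1,
$$|u^T\Delta_\theta(Y-\mu_\theta)-u^Tw_\theta|\le\tfrac12\|w_\theta\|_1+CN\rho .$$
Always $u^Tw_\theta\le\|w_\theta\|_1$, and the choice $\theta'=\theta^*$ gives $u^Tw_\theta\ge\|w_\theta\|_1-2/n$. Hence
$$\tfrac12\|w_\theta\|_1-CN\rho\le Q(\theta)\le\tfrac32\|w_\theta\|_1+CN\rho .$$
Since $\|w_{\theta^*}\|_1\le1/n$, the candidate $\theta^*$ is accepted when $C_1$ is large. Every accepted $\theta$ has $\|w_\theta\|_1\le CN\rho$.

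Now let $J=\operatorname{supp}\beta$, and let $j'$ be the partner of patient $j$. The pairing depends only on the coordinates in $J$. The corresponding entry of $w_\theta$ has absolute value
$$|H(\alpha_0+\eta_{ij})-z_{ij}|,\qquad z_{ij}=\mu_{0,ij'}+\mu_{\theta,ij}-\mu_{\theta,ij'} .$$
Define $f_{ij}$ by letting $H(\alpha_0+f_{ij})$ be the point of $[H(-2L),H(2L)]$ nearest to $z_{ij}$. The displayed absolute value is then at least $c|\eta_{ij}-f_{ij}|$, and (F5) applies.

By (F1) and $N\ge CkD$, at least $cN$ patients are separated, uniformly. Thus $\|w_\theta\|_1\ge cN\operatorname{miss}(\theta)$, which proves Part 2.

*Part 3.* Write $Y^\circ_{ij}=\phi(\eta_{ij},W_{ij})$. The function $\phi$ takes values in $[0,1]$ and is nondecreasing in its first argument. Put $\phi_i(z)=k_i^{-1}\sum_l\phi(z,W_{il})$.

Let $p_i$ be the fraction of retained patients of center $i$ with $C_{il}\ge1$ and $e^{-2L}/2\le\xi_{il}\le e^{-2L}$. Then $Ep_i\ge c$. For such a patient and $|z|\le L$, the event time $t(z)$ at risk score $z$ solves
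$$\Lambda\{t(z)\}=\xi_{il}e^{-z}\in[e^{-4L},\Lambda(1)].$$
The bound on $\Lambda'$ gives $|t(z)-t(z')|\ge c|z-z'|$. The other patients contribute nondecreasing functions to $\phi_i$, so
$$\phi_i(z)-\phi_i(z')\ge cp_i(z-z')\qquad(-L\le z'\le z\le L).\tag{8}$$

Let $\Phi$ and $\Phi^*$ have entries $\phi_i(\eta_{ij})$ and $\phi_i(\beta^{*T}Z_{ij})$. As in (5), $E\|\Phi-\Phi^*\|_1\le C/n$. Hence $\|\Phi-\Phi^*\|_1\le1$ outside an event of probability $C/n$.

Given the covariates and the unordered $W_{ij}$ of each center, $Y^\circ$ has mean $\Phi$. By (F3), uniformly over the sign vectors in Test 0,
$$|u^T\Delta_\theta(Y^\circ-\Phi^*)|\le C\sqrt{N'D}.$$
Monotonicity gives $\|\Delta_{\theta^*}\Phi^*\|_{(i)}\le1$. Therefore $\theta^*$ is accepted when $C_0$ is large.

For any $\theta$, choose $\theta'=\theta^*$ in $Q^\circ(\theta)$. By (8),
$$u^T\Delta_\theta\Phi^*\ge c\sum_ip_i\|\Delta_\theta Z\beta^*\|_{(i)}\ge c\sum_ip_i\|\Delta_\theta\eta\|_{(i)}-C/n .$$
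Apply (F5) with $f_{ij}=\eta_{ij'}$, the true risk score of the partner. The products of $p_i$ with the number of separated patients in center $i$ are independent and lie in $[0,k]$. Their sum has mean at least $cN'$, because $p_i$ is independent of the covariates. By (F1) and $N'\ge CkD$, uniformly,
$$Q^\circ(\theta)\ge cN'\operatorname{miss}(\theta)-C\sqrt{N'D}.$$
Comparison with the acceptance threshold proves Part 3. ∎

### A.5 Proof of Theorem 1

Take $x=\log n$. We first show that if $I_q(a)\ge CD$, the test at resolution $a$ accepts $\theta^*$ and accepts only candidates with $\operatorname{miss}(\theta)<a$.

For $q=2$, this is Part 1 of Lemma 2, since $I_2(a)=ma^2$.

For $q=1$, the choice $k=2/a$ gives $N\ge I_1(a)/a^2$ and $N/k\ge I_1(a)/2$. It also gives
$$\rho\le a\big\{\sqrt{D/I_1(a)}+2D/I_1(a)\big\}.$$
Part 2 of Lemma 2 applies.

For $q=0$, a center that is not large satisfies $n_ia^2\le M\min(n_ia^2,a)$. If such centers contribute more than half of $I_0(a)$, then $I_1(a)\ge I_0(a)/(2M)$, and the previous case applies.

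Otherwise, Test 0 is applied to the large centers, and
$$N'\ge\frac{I_0(a)}{4a^2},\qquad \frac{N'}k\ge\frac{I_0(a)}{4M},\qquad \frac{m'}{N'}\le\frac{2a}M .$$
Part 3 gives $\operatorname{miss}(\theta)\le Ca\{M^{-1}+\sqrt{D/I_0(a)}\}$, with $C$ independent of $M$. Choose $M$ large, and then choose the constant in the theorem large. This proves the claim.

At resolution $a_G$, the support of every accepted candidate meets every non-zero group. The support of the accepted candidate $\theta^*$ meets no other group. Step 1 therefore returns exactly the non-zero groups.

The union of these groups is a nonrandom set of at most $sb$ variables, and (C1)–(C4) hold for it. Apply the claim to this set at resolution $a_W$. Every accepted support contains $S$, and the support of $\theta^*$ is contained in $S$. Step 2 therefore returns $S$. A union bound over the two steps completes the proof. ∎

### A.6 Proof of Theorem 2

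*The covariates.* For each center $i$ and variable $l$, independently draw a uniform label $\lambda_{il}\in\{1,\dots,2s\}$ and a uniform sign $\zeta_{il}$. For each patient, draw an independent uniform $R_{ij}\in\{-1,1\}^{2s}$. Set
$$Z_{ijl}=\zeta_{il}R_{ij}(\lambda_{il}).$$

To verify (C4), form $\tilde Z$ by redrawing the coordinates of $R_{ij}$ whose labels are not used by $J$. A variable outside $J$ is redrawn with probability at least $1/2$. Given the labels and both versions of $R_{ij}$, the variable $V=v^T(Z-\tilde Z)$ is a Rademacher sum in the $\zeta_{il}$. Thus
$$EV^2\ge\|v_{J^c}\|_2^2,\qquad EV^4\le48\|v_{J^c}\|_2^4 .$$
The Paley-Zygmund inequality gives $P(|V|\ge\|v_{J^c}\|_2/2)\ge3/256$. Hence $P(|v^TZ-f|\ge\|v_{J^c}\|_2/4)\ge3/512>1/200$.

*The hypotheses.* Take $\Lambda(1)=e^{-L}$ and $C_{ij}=3$. Set $(T_{ij},\epsilon_{ij})=(2,2)$ whenever $T^*_{ij}=\infty$. Then $P(T_{ij}\ge1)\ge e^{-1}$, so (C2) holds.

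Let $\beta_0=\beta^\circ+a\mathbf e_l$, where $\mathbf e_l$ is a coordinate vector and $l$ is uniform on a set $\mathcal L$.

- In cases 1 and 3, take $\beta^\circ=0$, $a=a_G$ and $\mathcal L=\{1,\dots,d\}$.
- In case 2, let $\beta^\circ$ have the single non-zero entry $a_G$. Take $a=a_W$, and let $\mathcal L$ contain the other $b-1$ variables of that group.
- In case 4, let $\beta^\circ$ have one entry $a_G$ in each of $s-1$ groups. Take $a=a_W$, and let $\mathcal L$ contain the other $(s-1)(b-1)$ variables of those groups.

These vectors satisfy (C3) and (2), and their supports are distinct. In every case $|\mathcal L|\ge4$, and $\log|\mathcal L|$ is at least half of the logarithm in the corresponding statement.

Reveal all labels, signs and vectors $R_{ij}$, which are independent of $l$. Let $\iota_i$ be the conditional mutual information between $l$ and the outcomes of center $i$. The centers are conditionally independent given $l$, so the total information is at most $\sum_i\iota_i$. By Fano's inequality, the error probability is at least
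$$1-\frac{\sum_i\iota_i+\log2}{\log|\mathcal L|}.$$
This is at least $1/4$ when $\sum_i\iota_i\le\frac14\log|\mathcal L|$.

We use two bounds on $\iota_i$. First, in each construction below, the outcomes of center $i$ depend on $l$ only through $(\lambda_{il},\zeta_{il})$. Hence $\iota_i\le\log(4s)$.

Second, exponential laws whose log rates differ by at most $2a\le2$ have Kullback-Leibler divergence at most $5a^2$. Hence $\iota_i\le5ra^2$ if the outcomes are functions of $r$ independent variables of the form $\xi e^{-\eta}$.

*The class $\mathcal M_0$.* Take $\Lambda(t)=e^{-L}t$ and independent $\xi_{ij}$. Then
$$\iota_i\le\min\{5n_ia^2,\log(4s)\}.$$
This proves cases 1 and 2 for $q=0$. Since the classes are nested, it also proves cases 3 and 4 for all $q$.

*The class $\mathcal M_1$.* Take $\Lambda(t)=e^{-L}1(t\ge1/2)$. The outcome of a patient is determined by $1(\log\xi_{ij}\le-L+\eta_{ij})$. If $n_ia\le1$, use independent $\xi_{ij}$, so that $\iota_i\le5n_ia^2$.

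If $n_ia>1$, set $\xi_{ij}=\xi_{i1}$ for all $j$, and reveal $\xi_{i1}$. In cases 1 and 2, $-L+\beta^{\circ T}Z$ takes at most two values. Unless $\log\xi_{i1}$ is within $a$ of one of them, the outcomes do not depend on $l$. The exceptional event has probability at most $4a/e$, so $\iota_i\le2a\log(4s)$.

Together, these bounds give $\sum_i\iota_i\le5\log(4s)\,I_1(a)$.

*The class $\mathcal M_2$.* Take $\Lambda(t)=e^{-L}t$. In each center, draw an independent standard exponential variable for each of the $4^s$ possible values of $R_{ij}$. Let $\xi_{ij}$ be the one indexed by $R_{ij}$. Then (C1) holds, and patients with equal $R_{ij}$ have equal outcomes. Thus $\sum_i\iota_i\le5\cdot4^sI_2(a)$. ∎

### A.7 Proof of Theorem 3

Since $a_W\le1$, the assumptions give $m\ge N/k\ge CD$. We work on the events of Parts 1 and 2 of Lemma 2. In particular, $S$ is eligible.

*Step 1: Mismatch and linearization.* The retained covariates of folds 1 and 2 have the same joint law. Applying (F1) to both folds shows, uniformly, that $\|w_\theta\|_1$ on fold 2 is at most four times its value on fold 1, plus $CkD$. Therefore $\|w_{\theta_J}\|_1\le CN\rho$ on fold 2 for every eligible $J$.

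By (F1) and $N\le km$, on fold 2 we also have
$$\sum_{i,j}(\mu_{0,ij}-\mu_{\theta_J,ij})^2\le2Ne_{\theta_J}^2+CkD\le CkD .$$
Expand $H$ around the linear predictor of $\theta_J$. The remainder for each patient is at most $C(\mu_{0,ij}-\mu_{\theta_J,ij})^2$. Each $u\in\mathcal U_J$ annihilates the linear terms for the intercept and for $J$. Hence
$$|u^Tw_{\theta_J}-u^TX_{S\setminus J}\beta_{0,S\setminus J}|\le CkD .$$

Next, $kN\rho\le N+2k^2D$ and $\delta(m+N\rho)\le C(\sqrt{xN}+kD)$. The candidates $\theta_J$ and the sets $U(J,B)$ do not depend on the outcomes in fold 2. For any one of these weights and $x\le y\le CD$, Lemma 1 therefore gives
$$|u^T\Delta_{\theta_J}(Y-\mu_{\theta_J})-u^TX_{S\setminus J}\beta_{0,S\setminus J}|\le C(\sqrt{Ny}+kD)\tag{9}$$
with conditional probability at least $1-2e^{-y}$.

*Step 2: The signal.* We claim that, uniformly over $J$ and over $\theta$ with $\operatorname{supp}\beta\subset J$,
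$$\min_h\|X_B\beta_{0,B}-X_J^+h\|_1\ge cN\|\beta_{0,B}\|_2,\qquad B=S\setminus J.\tag{10}$$

Fix $h$. The entry for the pair containing patient $(i,j)$ has the form
$$\pm H'(\alpha+\beta^TZ_{ij})(\eta_{ij}-f_{ij}),$$
with $f_{ij}$ as in (F5). Let $\nu(h)$ count the entries of absolute value at least $\kappa\|\beta_{0,B}\|_2\min_{[-2L,2L]}H'$. By (F5), $E\nu(h)\ge cN$ for every $h$.

Let $m_p$ be the number of centers in fold 2 that have a $p$th pair. These $m_p$ pairs are independent. Their indicators are determined by the position of $h$ relative to $2m_p$ hyperplanes in dimension at most $s+1$. They therefore take at most $(Cn)^{s+1}$ patterns as $h$ varies.

Symmetrization and the maximal inequality for a finite class give
$$E\sup_h|\nu(h)-E\nu(h)|\le C\sum_{p\le k/2}\sqrt{m_pD}\le C\sqrt{kND}.$$
Changing center $i$ changes the supremum by at most $k_i$, and $\sum_ik_i^2\le kN$. By the bounded differences inequality, the supremum is at most $C\sqrt{kND}$, uniformly. Since $N\ge CkD$, this proves (10).

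*Step 3: The true set is not rejected.* Consider $B\subset S^c$ with $r\le s$ variables, meeting $g$ groups that $S$ does not meet. There are at most $\{K^g/g!\}\{(2sb)^r/r!\}$ such sets. Therefore
$$\sum_{B\subset S^c,\ 1\le|B|\le s}e^{-\pi(B\mid S)}\le e\sum_{r\ge1}\frac{e^{-rx}}{r!}\le Ce^{-x}.\tag{11}$$

We have $x\le\pi(B\mid S)\le CD$. Also $5^{|B|}\le e^{\pi(B\mid S)}$, because $t_W\ge1+\log2>\log5$. Apply (9) with $J=S$ and $y=2\pi(B\mid S)$ to every $B$ and every $u\in U(S,B)$. By (11), for large $C_3$, inequality (4) occurs for $J=S$ with probability at most $Ce^{-x}$.

*Step 4: Every competitor is rejected.* Let $J\ne S$ be eligible, with $\pi(J\mid\emptyset)\le\pi(S\mid\emptyset)$. Then $B=S\setminus J$ is nonempty and
$$\pi(J\mid S)\le\pi(S\mid J)=\pi(B\mid J).$$
By (3) and (10), some $u\in U(J,B)$ satisfies $u^TX_B\beta_{0,B}\ge cN\|\beta_{0,B}\|_2$. This $u$ can be chosen without using the outcomes in fold 2. Apply (9) to it with $y=2\pi(S\mid J)$.

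A set $J$ is determined by $S\setminus J$ and $J\setminus S$. By (11), the total failure probability over all competitors is at most
$$2\sum_Je^{-\pi(S\mid J)-\pi(J\mid S)}\le2\Big\{\sum_{\emptyset\ne B\subset S}e^{-t_W|B|}\Big\}(1+Ce^{-x})\le Ce^{-x}.$$

Finally, suppose that $J$ misses $g$ of the non-zero groups entirely. By (2),
$$\|\beta_{0,B}\|_2^2\ge\tfrac12(a_W^2|B|+a_G^2g),\qquad \|\beta_{0,B}\|_2\ge a_W .$$
If the constant in the theorem is large enough, $cN\|\beta_{0,B}\|_2$ exceeds the threshold in (4) plus the error in (9). Thus $J$ is rejected.

It follows that $S$ is the unique minimizer of $\pi(\cdot\mid\emptyset)$ among the eligible sets that are not rejected, so $\tilde S=S$. ∎
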